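# The Parameterized Complexity of ALC Subsumption with Few Unions or Few Existential Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

De Haan (2018) showed that concept satisfiability for $\mathcal{ALC}$ can be decided by an fpt-time encoding and one call to a SAT solver, if the parameter is the number of unions or the number of full existential restrictions. We determine how far these results can be extended and improved.

For subsumption, the two parameters lead to completeness for $\mathrm{N}[n^f, f\,\mathrm{poly}]$ and for its complement class, respectively. Hence subsumption has no such encodings, unless quantified Boolean circuits have certificates that can be checked in time subexponential in the number of variables. Under both parameters together, subsumption is fixed-parameter tractable. We also study the exact cost of encodings. For satisfiability, the dependence on the parameter $k$ is at most $2^k$ for unions and $3^{k/3}$ for existential restrictions. For subsumption with $k$ fixed, time $\tilde O(n^{k+2})$ suffices for either parameter. Either base can be lowered, or either exponent for some $k$, if and only if walks of length $t$ in graphs given by circuits can be certified in time $t^{1-\delta}$ times a polynomial in the circuit size, for some $\delta>0$.

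## Introduction

Reasoning in $\mathcal{ALC}$ is PSPACE-complete because of the interaction of unions and full existential restrictions. Forbidding either constructor brings the complexity down to NP or co-NP. De Haan (2018) proved a parameterized version of this fact for concept satisfiability. If one of the constructors occurs $k$ times, the problem can be translated into a single SAT instance in time $f(k)n^{O(1)}$. His algorithms have $f(k)=2^k$ for unions and $f(k)=k^k$ for existential restrictions.

Two questions arise. Do these results extend to subsumption, which has the same classical complexity as unsatisfiability in the logics concerned? And what is the best running time of such a translation?

We answer these questions in three case studies. The first two show that subsumption is complete for a class that combines slicewise polynomial nondeterministic time with fpt space, or for its complement (Theorems 6 and 9). Only the fixed-parameter tractability result for the combined parameter carries over (Theorem 12). The third shows that improving any one of four running times is equivalent to a general speed-up of nondeterministic space-bounded computation (Theorem 13). The completeness results and the equivalence are unconditional. Tables 1 and 2 collect the results.

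The closest work, besides De Haan (2018), is that of Donini et al. (1992; 1997), who classified subsumption for the parameter value $k=0$. Schaerf (1993) found a gap between two other reasoning problems for $\mathcal{ALE}$, namely subsumption and instance checking. De Haan and Szeider (2014) developed a hardness theory for fpt-time SAT encodings.

Our reductions use several known ideas. Splitting a computation into many equal parts is due to Nepomnjaščiĭ (1970). Passing truth values down a tree model is due to Ladner (1977). Expressing a covering problem by the existence of a long role path is due to Donini et al. (1992). Karakostas, Lipton, and Viglas (2003) related the exponent of a parameterized problem, automata intersection, to faster simulations of space-bounded machines.

**Outline.** After reviewing the complexity notions that we need, we treat unions, existential restrictions, and exact running times in three sections. We end with open questions and a summary.

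## Parameterized Complexity Theory

We use the standard definitions of FPT and fpt-reductions. Throughout, $n$ is the input size, $k$ is the parameter, $f$ is a computable function, and $\tilde O(T)$ means $T(\log T)^{O(1)}$.

**SAT encodings.** The class para-NP contains the problems accepted in nondeterministic time $f(k)n^{O(1)}$. These are the problems that are fpt-reducible to SAT. Their complements form para-co-NP.

Exact running times refer to random access machines with logarithmic word size. Up to polylogarithmic factors, for constructible $T\ge n$, acceptance in nondeterministic time $T$ is equivalent to a deterministic reduction to SAT in time $T$ (Schnorr 1978; Gurevich and Shelah 1989). We therefore state bounds on encodings as bounds on nondeterministic time.

**The class $\mathrm{N}[n^f, f\,\mathrm{poly}]$.** This class contains the problems accepted by a nondeterministic Turing machine that runs simultaneously in time $n^{f(k)}$ and space $f(k)n^{O(1)}$ (Stockhusen and Tantau 2013). It lies between para-NP and para-PSPACE. Completeness is with respect to fpt-reductions.

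**Walks.** A Boolean circuit $K$ with $2s$ inputs defines a directed graph on $\{0,1\}^s$, in which $(x,y)$ is an edge if $K(x,y)=1$. Gates have fan-in at most two, and $|K|$ counts inputs and gates. The problem WALK asks, given $K$, vertices $\alpha,\omega$, and a number $1\le t\le 2^s$, whether there is a walk from $\alpha$ to $\omega$ with at most $t$ edges.

For $B\ge2$ and $r\ge1$, a *$(B,r)$-instance* is a triple $(K,\alpha,\omega)$. It is *positive* if there is a walk from $\alpha$ to $\omega$ with exactly $B^{r+1}$ edges.

**Observation 1.**

(a) *Acceptance of an input by a fixed nondeterministic Turing machine with time bound $T$ and space bound $S\ge n$ reduces, in time $(S+\log T)^{O(1)}$, to an instance of WALK with $t\le T+1$ and $|K|=S^{O(1)}$.*

(b) *If $B^{r+1}\ge t$, an instance of WALK can be turned into an equivalent $(B,r)$-instance in time $(|K|+r\log B)^{O(1)}$.*

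*Proof.* For (a), take the configuration graph, with an edge from each accepting configuration to a new vertex $\omega$, and let $t=\min(T+1,2^s)$. For (b), add a loop at $\omega$, and use a binary counter to put a path of $B^{r+1}-t$ new edges in front of $\alpha$. ∎

## Case Study 1: Subsumption with Few Unions

In this section we classify subsumption parameterized by the number of unions. We first fix notation and recall the classical results.

### The Description Logics ALC, ALE and ALU

Concepts are in negation normal form:
$$C ::= A \mid \neg A\mid \top\mid\bot\mid C\sqcap C\mid C\sqcup C\mid \exists R.C\mid \forall R.C .$$
They have the usual semantics. We write $C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all interpretations $\mathcal I$. There are no TBoxes in this paper.

The size $|C|$ is the number of nodes in the syntax tree. For a subsumption instance, $n=|C|+|D|$. The argument of a quantifier is its *filler*, and $\forall R^j$ abbreviates $j$ nested value restrictions. An existential restriction is *full* if its filler is not $\top$.

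Let $u(C)$ and $e(C)$ count the occurrences of unions and of full existential restrictions in $C$. The logics $\mathcal{ALE}$ and $\mathcal{ALU}$ are given by $u(C)=0$ and $e(C)=0$, respectively. For subsumption, the parameters are $u=u(C)+u(D)$ and $e=e(C)+e(D)$.

Let $\overline D$ be the negation normal form of $\neg D$. Then $C\sqsubseteq D$ holds if and only if $C\sqcap\overline D$ is unsatisfiable. The concept $\overline D$ has $u(D)$ intersections. It has $e(D)$ occurrences of the form $\forall R.G$ with $G\ne\bot$, which we call *special*.

### Classical Complexity Results

Unsatisfiability and subsumption are both PSPACE-complete for $\mathcal{ALC}$, both NP-complete for $\mathcal{ALE}$, and both co-NP-complete for $\mathcal{ALU}$ (Schmidt-Schauß and Smolka 1991; Donini et al. 1992; 1997).

Our algorithms work with occurrences of subconcepts in $C$ and $\overline D$. The *role word* of an occurrence lists the roles of the quantifiers strictly above it. The length of this word is its *depth*. A *label* is a set of occurrences with a common role word, none above another, and is read as their intersection.

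An *expansion* of a label is obtained by replacing each intersection by both arguments and each union by one argument, until neither operator is left at the top level. It is *clash-free* if it contains neither $\bot$ nor complementary literals. For each $\exists R.G$ in an expansion $H$, the corresponding *successor label* is
$$\{G\}\cup\{G' : \forall R.G'\in H\},$$
with occurrences of $\top$ removed. The correctness of the usual tableau algorithm can be stated as follows.

**Proposition 2** (Schmidt-Schauß and Smolka 1991). *A label is satisfiable if and only if it has a clash-free expansion all of whose successor labels are satisfiable.*

### Parameterized Complexity Results

We start with an upper bound, in which the unions of $C$ and of $D$ play different parts.

**Proposition 3.** *Subsumption $C\sqsubseteq D$ is accepted in nondeterministic time $\tilde O(2^{u(C)}\,|D|^{u(D)+1}\,n)$ and polynomial space.*

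*Proof.* We refute the label $\{C,\overline D\}$ recursively. Intersections are replaced by their arguments. For a union, we refute both alternatives in turn. On reaching an expansion, we succeed if it has a clash. Otherwise we guess a successor label and refute it, failing if there is none. This is correct by Proposition 2 and uses polynomial space.

Each occurrence enters and leaves the label at most once on a branch of the recursion, so a branch costs $\tilde O(n)$. Saving the label at a branching point costs the same, and there are fewer branching points than branches.

To count branches, put $\rho(G)=1$ for literals, $\top$ and $\bot$, and
$$\rho(G\sqcap G')=\rho(G)\rho(G'),\quad \rho(G\sqcup G')=\rho(G)+\rho(G'),\quad \rho(\exists R.G)=\rho(\forall R.G)=\rho(G).$$
Extend $\rho$ to labels by taking products. Branching on a union splits this value additively, and no other step increases it. So there are at most $\rho(C)\rho(\overline D)$ branches. Structural induction gives $\rho(G)\le 2^{u(G)}$. It also gives $\rho(G)\le |G|^{c+1}$ when $G$ has $c$ intersections. Apply the first bound to $C$ and the second to $\overline D$. ∎

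For the lower bound we introduce a game. A *script* consists of:

- a sequence $\sigma_1,\dots,\sigma_m$ of propositional variables and nonempty clauses, in which each variable is listed once, before all clauses that contain it; and
- disjoint sets $N_1,\dots,N_r$ of clause positions, each of size $B$.

Its *length* $\ell$ is $m$ plus the number of literal occurrences. Its *width* $w$ is the largest distance between a variable and a clause containing it.

Two players, Prover and Adversary, go through the script from left to right. At a variable, Prover picks a truth value. For each $q\in N_j$, just before position $q-1$ is processed, Adversary announces whether she *waives* $q$. She must waive exactly one position of each $N_j$. At a clause, Prover loses unless the clause is satisfied or its position is waived. He wins if he survives all $m$ positions.

**Lemma 4.** *From a script one can compute, in time $\tilde O(\ell w+rm)$, concepts $C,E_1,\dots,E_r$ with one role and no atomic concepts such that:*

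- *$C$ has no unions;*
- *each $E_j$ has $B-1$ unions and no intersections;*
- *Prover has a winning strategy if and only if $C\sqcap E_1\sqcap\dots\sqcap E_r$ is unsatisfiable.*

*Proof.* Position $p$ will correspond to the $p$-th edge of an $R$-path. For a literal $\lambda$ whose variable is at position $p$, let $S_\lambda$ be the intersection of the concepts $\forall R^{q-p-1}.\exists R.\top$ over all clauses $\sigma_q$ containing $\lambda$. An empty intersection is $\top$. Let $C=C_1$, where $C_{m+1}=\bot$ and
$$C_p=\begin{cases}\exists R.S_v\sqcap\exists R.S_{\neg v}\sqcap\forall R.C_{p+1}&\text{if $\sigma_p$ is the variable $v$,}\\ \forall R.C_{p+1}&\text{if $\sigma_p$ is a clause.}\end{cases}$$
For $N_j=\{q_1<\dots<q_B\}$, let $E_j=\forall R^{q_1-2}.F_{j,1}$, where
$$F_{j,B}=\forall R.\exists R.\top,\qquad F_{j,i}=(\forall R.\exists R.\top)\sqcup\forall R^{q_{i+1}-q_i}.F_{j,i+1}\quad(i<B).$$
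The time bound and the first two properties are immediate.

Suppose that Prover has a winning strategy and that some $d_0$ satisfies $C$ and every $E_j$. We build an $R$-path $d_0,\dots,d_m$ together with a play in which Prover follows his strategy. The element $d_p$ is chosen when position $p$ is processed. It necessarily satisfies $C_{p+1}$.

Adversary waives the first $q_i\in N_j$ for which $d_{q_i-2}$ satisfies $\forall R.\exists R.\top$. Until that happens, each $d_{q_i-2}$ satisfies $F_{j,i}$. So it happens by $i=B$, and her play is legal.

If $\sigma_p$ is a variable and Prover makes the literal $\lambda$ true, we take a successor $d_p$ of $d_{p-1}$ that satisfies $S_\lambda$. If $\sigma_p$ is a clause, then Prover survives it. If it is waived, $d_{p-2}$ satisfies $\forall R.\exists R.\top$. Otherwise it contains a literal made true at a position $p'<p$, and $d_{p'}$ satisfies $\forall R^{p-p'-1}.\exists R.\top$. In both cases $d_{p-1}$ has a successor, which we take as $d_p$. Finally $d_m$ satisfies $C_{m+1}=\bot$, a contradiction.

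Conversely, suppose that Prover has no winning strategy. The game is finite, so Adversary has one. Take as domain the partial plays that follow her strategy and in which Prover has not yet lost. Let $R$ extend a play by one position. No element has length $m$. An element of length $p-1$ has two successors if $\sigma_p$ is a variable, one if $\sigma_p$ is a satisfied or waived clause, and none otherwise.

A play that has just made $\lambda$ true therefore satisfies $S_\lambda$. By downward induction on $p$, every element of length $p-1$ satisfies $C_p$.

Next, every element of length $q_i-2$ in which none of $q_1,\dots,q_{i-1}\in N_j$ is waived satisfies $F_{j,i}$. If the strategy waives $q_i$, the element satisfies $\forall R.\exists R.\top$. If not, then $i<B$, and it satisfies the second disjunct by downward induction on $i$. Hence the empty play satisfies $C$ and every $E_j$. ∎

**Lemma 5.** *From a $(B,r)$-instance one can compute, in time $\tilde O(B)(r|K|)^{O(1)}$, concepts $C$ and $D$ such that the instance is positive if and only if $C\sqsubseteq D$. Moreover, $u(C)=0$, $u(D)=r-1$ and $u(\overline D)=r(B-1)$.*

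*Proof.* We describe a script as a program with registers $\mathit{cur},\mathit{goal},a,b\in\{0,1\}^s$ and a bit $\mathit{flag}$. Initially $(\mathit{cur},\mathit{goal})=(\alpha,\omega)$ and the other registers are zero. There are $r+1$ phases of $B$ rounds each. A round of phase $j\le r$ has three steps.

1. Prover chooses a vertex $x$, by means of $s$ new variables.
2. The script lists a new variable $z$, directly followed by the clause $(\neg z)$. The position of this clause belongs to $N_j$.
3. If $z=1$, then $(a,b,\mathit{flag}):=(\mathit{cur},x,1)$. Afterwards, in either case, $\mathit{cur}:=x$.

At the end of such a phase we require $\mathit{cur}=\mathit{goal}$ and $\mathit{flag}=1$, and we set $(\mathit{cur},\mathit{goal},\mathit{flag}):=(a,b,0)$.

In each round of phase $r+1$, Prover chooses $x$, we require $K(\mathit{cur},x)=1$, and we set $\mathit{cur}:=x$. At the end we require $\mathit{cur}=\mathit{goal}$.

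The initialization, the updates and the requirements are circuits of size $O(|K|)$. For each we list new variables for the gates and for the complete new register contents, followed by the usual defining clauses and by unit clauses for the requirements. Prover survives these clauses exactly if he gives the new variables their correct values and the requirements hold. Because all registers are copied in every round, the width is $O(|K|)$. The length is $O(rB|K|)$.

We claim that Prover can win from the start of phase $j$ if and only if there is a walk of length $B^{r+2-j}$ from $\mathit{cur}$ to $\mathit{goal}$. This is clear for $j=r+1$, and we proceed by downward induction.

Let $j\le r$. Let $x_0$ be the initial value of $\mathit{cur}$, and let $x_1,\dots,x_B$ be Prover's choices in the phase. To survive the phase, he must choose $x_B=\mathit{goal}$ and set $z=1$ in exactly the waived round $i$. The next phase then starts with $(x_{i-1},x_i)$. Adversary's announcement in round $i$ comes after the choice of $x_i$ and before the choice of $z$.

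If the walk exists, Prover chooses the vertices that cut it into $B$ equal parts, and wins by induction. If it does not, Adversary waives the first round $i$ for which there is no walk of length $B^{r+1-j}$ from $x_{i-1}$ to $x_i$. If there is no such round before round $B$, she waives round $B$. In that case either $x_B\ne\mathit{goal}$, or the last pair has no such walk. So she wins, which proves the claim.

Now apply Lemma 4 and put $D=\overline{E_1}\sqcup\dots\sqcup\overline{E_r}$. ∎

**Theorem 6.** *Subsumption for $\mathcal{ALC}$, parameterized by $u$, is $\mathrm{N}[n^f,f\,\mathrm{poly}]$-complete. Hardness holds for instances $C\sqsubseteq D_1\sqcup\dots\sqcup D_r$ where $C,D_1,\dots,D_r$ are $\mathcal{ALE}$ concepts with one role and no atomic concepts.*

*Proof.* Membership follows from Proposition 3. For hardness, take a machine with time bound $n^{f(k)}$ and space bound $f(k)n^{O(1)}$, where we may assume $n\ge2$ and $f(k)\ge1$. Observation 1 gives an equivalent $(n,f(k))$-instance in fpt-time. Lemma 5 turns it into a subsumption instance of the stated form with $u=f(k)-1$, again in fpt-time. ∎

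### Interpretation of the Results

For every fixed bound on $u$, subsumption and unsatisfiability are both NP-complete. The difference between them appears in the degree of the polynomial. It is caused entirely by the unions on the right-hand side: by Proposition 3, subsumption remains in para-NP if $u(D)$ is bounded by a constant and $u(C)$ is the parameter.

## Case Study 2: Subsumption with Few Existential Restrictions

We now consider the parameter $e$, first alone and then together with $u$.

### Parameterized Complexity Results

**Proposition 7.** *Non-subsumption $C\not\sqsubseteq D$ is accepted in nondeterministic time $\tilde O(2^{e(C)}n^{e(D)+2})$. Satisfiability of $C$ is accepted in nondeterministic time $\tilde O(3^{e(C)/3}n)$. Both algorithms use polynomial space.*

*Proof.* We verify the label $\{C,\overline D\}$ recursively. A call guesses a clash-free expansion $H$. For each role $R$, it then verifies the successor labels of all full restrictions $\exists R.G\in H$. If there are none but $H$ contains $\exists R.\top$, it makes a single *default* call on the successor label of $\exists R.\top$. That label is contained in every successor label for $R$, so the algorithm is correct by Proposition 2. It uses polynomial space.

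A call processes only occurrences with its own role word. If at most $M$ calls share a role word, the total time is thus $\tilde O(Mn)$.

In a fixed run, a call is determined by its role word and by the set $P$ of full existential restrictions followed to reach it. Indeed, $P$ has at most one member of each depth, and all remaining steps are default calls. There are at most $2^{e(C)}$ possibilities for the part of $P$ in $C$.

Cut the syntax tree of $\overline D$ directly below each special occurrence. This gives $e(D)+1$ pieces. Suppose that $P$ meets a piece, and let $g$ be its deepest member there. All quantifiers above $g$ in the piece are full existential restrictions. They belong to $P$, since otherwise $g$ would not have been reached. Together with $g$, they occupy every depth from that of the root of the piece to that of $g$. So $P$ has no other members in the piece, and $g$ determines this part of $P$.

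Each piece therefore contributes at most $n$ possibilities, including the empty set. Hence $M\le2^{e(C)}n^{e(D)+1}$.

For satisfiability, start from $\{C\}$, and let $e_i$ count the full existential restrictions of depth $i$. A call at depth $i$ makes at most $\max(1,e_i)$ calls per role. Since $\max(1,x)\le3^{x/3}$ for all integers $x\ge0$, we get $M\le\prod_i\max(1,e_i)\le3^{e(C)/3}$. ∎

**Lemma 8.** *From a $(B,r)$-instance one can compute, in time $\tilde O(B)(r|K|)^{O(1)}$, concepts $C$ and $D$ with one role such that the instance is positive if and only if $C\not\sqsubseteq D$. Moreover, $e(C)=0$, $e(D)=r-1$ and $e(\overline D)=rB$.*

*Proof.* We use atomic concepts $Z_1,\dots,Z_B$, and $X_{i,h}$ for $0\le i\le B$ and $1\le h\le s$. The latter give every element a sequence of vertices $x_0,\dots,x_B$.

Let $\mathit{Start}$ be the intersection of literals expressing $x_0=\alpha$ and $x_B=\omega$. Let $\mathit{Edges}$ be the usual CNF encoding of $\bigwedge_{i=1}^B K(x_{i-1},x_i)=1$, with new atomic concepts for the gates. Define
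$$\mathit{copy}(A,Z,A')=\bigl(A\sqcap\forall R.(\neg Z\sqcup A')\bigr)\sqcup\bigl(\neg A\sqcap\forall R.(\neg Z\sqcup\neg A')\bigr).$$
Let $\mathit{Pass}$ be the intersection of $\mathit{copy}(X_{i-1,h},Z_i,X_{0,h})$ and $\mathit{copy}(X_{i,h},Z_i,X_{B,h})$ over all $1\le i\le B$ and $1\le h\le s$. It says that the pair $(x_0,x_B)$ of each successor in $Z_i$ equals the pair $(x_{i-1},x_i)$ of the current element. Let $\mathit{Branch}=\exists R.Z_1\sqcap\dots\sqcap\exists R.Z_B$, and put
$$C=\mathit{Start}\sqcap\forall R^0.\mathit{Pass}\sqcap\dots\sqcap\forall R^{r-1}.\mathit{Pass}\sqcap\forall R^r.\mathit{Edges},$$
$$E_r=\mathit{Branch},\qquad E_j=\mathit{Branch}\sqcap\forall R.E_{j+1}\quad(j<r),\qquad D=\overline{E_1}.$$
The time bound and the counts are immediate.

Given a walk of length $B^{r+1}$ from $\alpha$ to $\omega$, take the complete $B$-ary tree of depth $r$ and assign the walk to its root. Each node stores the $B+1$ vertices that cut its walk into $B$ equal parts. Its $i$-th child is assigned the $i$-th part and satisfies $Z_i$ and no other $Z_{i'}$. At the leaves the parts are single edges, and we give the gates their correct values. The root then satisfies $C\sqcap E_1$.

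Conversely, let $d$ satisfy $C\sqcap E_1$. Elements reached from $d$ in $j<r$ steps satisfy $\mathit{Pass}\sqcap\mathit{Branch}$, and those reached in $r$ steps satisfy $\mathit{Edges}$. By downward induction on $j$, for each element reached in $j\le r$ steps there is a walk of length $B^{r+1-j}$ from its $x_0$ to its $x_B$. The case $j=0$ gives the required walk. ∎

**Theorem 9.** *Subsumption for $\mathcal{ALC}$, parameterized by $e$, is co-$\mathrm{N}[n^f,f\,\mathrm{poly}]$-complete. Hardness holds with one role and with $C$ in $\mathcal{ALU}$.*

*Proof.* Argue for non-subsumption as in Theorem 6, using Proposition 7 and Lemma 8. ∎

Let QCIRCUIT be the problem of deciding whether a fully quantified Boolean circuit with $N$ variables and size $L$ is true. This problem and its complement are decidable in deterministic time $2^NL^{O(1)}$ and space $L^{O(1)}$.

**Corollary 10.** *Suppose that subsumption, parameterized by $u$ or by $e$, is in para-NP or in para-co-NP. Then for every $\varepsilon>0$, QCIRCUIT is accepted in nondeterministic time $2^{\varepsilon N}L^{O(1)}$.*

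*Proof.* Fix $r$. By Observation 1, both QCIRCUIT and its complement reduce to $(B,r)$-instances with $B=2^{N/(r+1)}L^{O(1)}$. Lemma 5 or Lemma 8 yields concepts of size $2^{N/(r+1)}L^{O(1)}$ with parameter value $r-1$.

Start from whichever of the two problems sends true circuits to instances accepted by the assumed nondeterministic algorithm. If that algorithm runs in time $f(k)n^c$ with $c\ge1$, the total time is $2^{cN/(r+1)}L^{O(1)}$. Take $r\ge c/\varepsilon$. ∎

We turn to the combined parameter. De Haan's algorithm does not apply, because $\overline D$ can have arbitrarily many unions and full existential restrictions. We need a fact about propositional formulas.

**Lemma 11.** *Satisfiability of a propositional formula of size $n$ in negation normal form with $c$ binary conjunctions is decidable in time $4^cn^{O(1)}$.*

*Proof.* We inductively rewrite the formula as a disjunction of at most $2^c$ CNFs, each with at most $c+1$ clauses. A formula without conjunctions is one clause. For a conjunction, combine the CNFs of the two sides in all pairs. For a disjunction with a side that has no conjunctions, add that side to every clause of the other side. For a disjunction whose sides have $c_1,c_2\ge1$ conjunctions, concatenate the lists and use $2^{c_1}+2^{c_2}\le2^{c_1+c_2}$.

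Each CNF is solved in time $2^{c+1}n^{O(1)}$ by going through the variables and recording which sets of clauses can be satisfied so far. ∎

**Theorem 12.** *Subsumption for $\mathcal{ALC}$ is decidable in deterministic time $2^{O(u+e)}n^{O(1)}$.*

*Proof.* We decide satisfiability of labels recursively, starting from $\{C,\overline D\}$, and store every answer.

Given a label $S$, let $S_C$ and $S_D$ be its parts in $C$ and $\overline D$. We try all expansions $H_C$ of $S_C$ and all sets $V$ of special occurrences with the role word of $S$. There are at most $2^{u(C)+e(D)}$ such pairs.

For each pair, we translate $H_C\cup S_D$ into a propositional formula $\theta$. Literals, constants and Boolean operators are kept. A new variable $p_R$ stands for the existence of an $R$-successor. The outermost quantified occurrences are replaced as follows.

- A value restriction in $H_C$ becomes true.
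- A special occurrence becomes true if it is in $V$, and false otherwise.
- An occurrence $\forall R.\bot$ of $\overline D$ becomes $\neg p_R$.
- For $\exists R.G$, we recursively test the label $\{G\}\cup\{G':\forall R.G'\in H_C\cup V\}$, with $\top$ removed. The occurrence becomes $p_R$ if this label is satisfiable, and false otherwise.

We claim that $S$ is satisfiable if and only if some $\theta$ is.

Let $H$ be an expansion of $S$ as in Proposition 2. Take its part in $C$ as $H_C$ and its special members as $V$. Make $A$ true exactly if $A\in H$, and $p_R$ true exactly if $H$ contains some $\exists R.G$. If $p_R$ is true, then $H$ contains no $\forall R.\bot$, so the labels tested for its restrictions $\exists R.G$ are their successor labels. Thus all members of $H$ translate to true formulas, and $\theta$ is true.

Conversely, take a satisfying assignment of $\theta$. Expand $S_D$ by always choosing a true disjunct, and add $H_C$. The resulting expansion $H$ is clash-free, and its special members lie in $V$. If $\exists R.G\in H$, then $p_R$ is true, so $H$ contains no occurrence $\forall R.\bot$ of $\overline D$. The successor label is therefore contained in the tested label, which is satisfiable. Proposition 2 proves the claim.

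It remains to bound the running time. In every call, $S_D$ consists of fillers of special occurrences and at most one other occurrence. So there are at most $2^{e(D)}n$ possibilities for $S_D$.

Call an occurrence in $C$ a *choice* if it is an argument of a union or the filler of a full existential restriction. Consider a chain of calls leading to a non-initial label $S$. A filler $G\ne\top$ in $C$ belongs to $S_C$ exactly if it has the role word of $S$ and every choice at or above $G$ was selected along the chain. There are at most $n$ role words and $2u(C)+e(C)$ choices. So there are at most $2^{2u(C)+e(C)}n$ possibilities for $S_C$, and $2^{O(u+e)}n^2$ distinct calls in all.

Finally, the members of $H_C$ translate to literals and constants, which we eliminate by substitution. Since $|S_D|\le e(D)+1$, the rest of $\theta$ has at most $u(D)+e(D)$ conjunctions. Lemma 11 completes the proof. ∎

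### Interpretation of the Results

Table 1 compares the two reasoning problems. Unless the conclusion of Corollary 10 holds, neither of De Haan's SAT encodings extends to subsumption. Some assumption is needed here, since NP = PSPACE would give polynomial-time encodings. His fixed-parameter tractability result does extend.

| parameter | unsatisfiability (De Haan 2018) | subsumption |
|---|---|---|
| $u$ | para-NP-c | $\mathrm{N}[n^f,f\,\mathrm{poly}]$-c (Theorem 6) |
| $e$ | para-co-NP-c | co-$\mathrm{N}[n^f,f\,\mathrm{poly}]$-c (Theorem 9) |
| $u+e$ | in FPT | in FPT (Theorem 12) |

*Table 1: The parameterized complexity of $\mathcal{ALC}$ reasoning without TBoxes.*

## Case Study 3: The Exact Cost of SAT Encodings

Propositions 3 and 7 give four running times, two for (un)satisfiability and two for (non-)subsumption. In this section we ask whether any of them can be improved.

### Classical Complexity Results

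Tight lower bounds on nondeterministic time are usually based on the nondeterministic strong exponential time hypothesis (Carmosino et al. 2016), which concerns CNFs of bounded width. In view of the subexponential algorithms recently announced for such CNFs (see, e.g., MIT Hardness Group et al. 2026), we do not use it.

Our reference point is WALK. Guessing the walk takes nondeterministic time $t\,|K|^{O(1)}$. By Observation 1, a bound of $t^{1-\delta}|K|^{O(1)}$ would speed up every nondeterministic computation whose space is sufficiently small compared with its time.

### Parameterized Complexity Results

**Theorem 13.** *The following statements are equivalent. All time bounds are nondeterministic, and $\delta,\varepsilon$ range over $(0,1)$.*

1. *For some $\delta$, WALK is accepted in time $t^{1-\delta}|K|^{O(1)}$.*
2. *For some $\varepsilon$, unsatisfiability of $\mathcal{ALC}$ concepts $C$ is accepted in time $(2-\varepsilon)^{u(C)}n^{O(1)}$.*
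3. *For some $\varepsilon$, satisfiability of $\mathcal{ALC}$ concepts $C$ is accepted in time $(3^{1/3}-\varepsilon)^{e(C)}n^{O(1)}$.*
4. *For some $\varepsilon$ and some fixed $k\ge0$, subsumption with $u\le k$ is accepted in time $O(n^{k+2-\varepsilon})$.*
5. *For some $\varepsilon$ and some fixed $k\ge0$, non-subsumption with $e\le k$ is accepted in time $O(n^{k+2-\varepsilon})$.*

*Proof.* Assume (1). Propositions 3 and 7 give nondeterministic Turing machines for the four problems that run in time $Tn^{O(1)}$ and space $n^{O(1)}$. Here $T$ is $2^{u(C)}$, $3^{e(C)/3}$, $n^{k+2}$ and $n^{k+2}$, respectively, and the hidden exponents do not depend on $k$. For the first problem we use Proposition 3 with $D=\bot$.

Observation 1(a) and (1) now give time $O(T^{1-\delta}n^c)$ for a constant $c$ independent of $k$. This proves (2) and (3). It proves (4) and (5) for every $k$ with $\delta(k+2)\ge c+1$.

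For the converse directions, take an instance of WALK, where we may assume $t\ge2$. In each case we choose $B$ and $r$ with $B^{r+1}\ge t$ and apply Observation 1(b). Note that $\log_2 t\le|K|$.

Assume (2). Take $B=2$ and $r=\lceil\log_2t\rceil$. Lemma 5 gives a concept $C\sqcap\overline D$ of size $|K|^{O(1)}$ with $r$ unions that is unsatisfiable exactly if the instance is positive. The time is $(2-\varepsilon)^r|K|^{O(1)}$, which gives (1).

Assume (3). Take $B=3$ and $r=\lceil\log_3t\rceil$. Lemma 8 gives a concept $C\sqcap\overline D$ of size $|K|^{O(1)}$ with $3r$ full existential restrictions that is satisfiable exactly if the instance is positive. The time is $(3^{1/3}-\varepsilon)^{3r}|K|^{O(1)}$, which gives (1).

Assume (4) or (5). Take $r=k+1$ and $B=\lceil t^{1/(k+2)}\rceil$. Lemma 5 or Lemma 8 produces an instance with parameter value $k$ in time $B\,|K|^{O(1)}$. The total time is
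$$B^{k+2-\varepsilon}|K|^{O(1)}=t^{1-\varepsilon/(k+2)}|K|^{O(1)},$$
which gives (1). ∎

### Interpretation of the Results

Table 2 lists the bounds. Unless statement (1) holds, the base $2$ in De Haan's encoding for unions is optimal, and his factor $k^k$ for existential restrictions can be lowered to base $3^{1/3}\approx1.442$ and no further. Under the same assumption, the exponent $k+2$ for subsumption is optimal for every single $k$. This includes $k=0$, where it says that $\mathcal{ALE}$ subsumption has no reduction to SAT in time $O(n^{2-\varepsilon})$.

Statement (1) would put QCIRCUIT, and hence circuit unsatisfiability, in nondeterministic time $2^{(1-\delta)N}L^{O(1)}$. Such an algorithm for circuit unsatisfiability implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Williams 2013). Since Theorem 13 is an equivalence, the failure of (1) is also necessary for these lower bounds.

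| problem reduced to SAT | $k$ counts | time of the encoding |
|---|---|---|
| unsatisfiability | unions | $\tilde O(2^kn)$ |
| satisfiability | full existential restrictions | $\tilde O(3^{k/3}n)$ |
| subsumption, $k$ fixed | unions | $\tilde O(n^{k+2})$ |
| non-subsumption, $k$ fixed | full existential restrictions | $\tilde O(n^{k+2})$ |

*Table 2: Deterministic SAT encodings. The bases in the first two rows and the exponents in the last two are optimal unless statement (1) of Theorem 13 holds.*

## Directions for Future Research

The algorithm of Theorem 12 stores a table of size $2^{O(u+e)}n^{O(1)}$. We do not know the best base of its running time, or whether a single-exponential time bound can be combined with polynomial space. Theorem 13 concerns deterministic encodings, and randomized ones might be faster. It is also natural to ask how Table 1 changes when a few number restrictions or role intersections are allowed.

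## Conclusion

We classified $\mathcal{ALC}$ subsumption by its distance from $\mathcal{ALE}$ and from $\mathcal{ALU}$. One parameter gives completeness for $\mathrm{N}[n^f,f\,\mathrm{poly}]$, the other gives completeness for the complement class, and together they give fixed-parameter tractability. The same two reductions show that the bases $2$ and $3^{1/3}$ for satisfiability, and the exponents $k+2$ for subsumption, are all optimal exactly if WALK has no polynomial nondeterministic speed-up.
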